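# The convex envelope of a bivariate piecewise linear-quadratic function on $n$ triangles has worst-case size $\Theta(n^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case size of the convex envelope of a (nonconvex) bivariate piecewise linear-quadratic (PLQ) function defined on $n$ triangles with disjoint interiors. Size is the number of cells of bounded description complexity. (1) For every fixed $d\ge2$, we construct a continuous PLQ function of $d$ variables on $n$ simplices whose convex envelope has $\Omega(n^d)$ distinct affine pieces. For $d=2$ this rules out the linear running time stated by Karmarkar and Lucet. (2) For $d=2$ we prove that $O(n^2)$ cells always suffice, even for continuous semialgebraic pieces of bounded complexity. No factor $n^\varepsilon$, logarithm or inverse Ackermann function is needed. (3) If the triangles may overlap, the upper bound fails: the envelope can have $\Omega(n^2\alpha(n))$ affine pieces.

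## 1 Introduction

Two questions motivate this work. The first is algorithmic. The convex envelope, or biconjugate, is the best convex relaxation available in global optimization, and an algorithm that writes it down needs at least one step per piece. The second is structural. The conjugate of a piecewise function is the maximum of the conjugates of its pieces, and we ask whether this maximum is simpler than an arbitrary one because the pieces do not overlap.

Linear-time algorithms are known for the convex envelope of univariate PLQ functions [10] and for the conjugate of convex bivariate ones [13]. Locatelli [17] described the envelope of a bilinear function over a convex polygon, and Göß et al. [11] treated nonconvex polygons. Karmarkar and Lucet [15] consider general bivariate PLQ functions on triangles. They conjugate each piece, take the maximum, conjugate again, and state that the process takes linear time.

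The upper bounds known to us come from computational geometry. The maximum of $n$ semialgebraic functions of $d$ variables and bounded complexity has size $O(n^{d+\varepsilon})$ [12, 21]. For $d=2$ this improves to $O(n^2\log^{6+\varepsilon}n)$ when any three graphs meet at most twice [1]. No such general theorem can give $O(n^2)$, since $n$ triangles in space can have an envelope of size $\Omega(n^2\alpha(n))$ [19]. Here $\alpha$ is the inverse Ackermann function. There is a similar gap for the number of changes in the convex hull of points moving algebraically in the plane, between $\Omega(n^2)$ [2] and a slightly superquadratic bound [4].

We make three contributions.

1. We prove a lower bound $\Omega(n^d)$ in every fixed dimension $d\geq 2$ (Theorem 2). It holds for a fixed quadratic, definite or indefinite, plus a continuous piecewise linear function.
2. We prove that this bound is optimal up to a constant factor for bivariate functions on triangles with disjoint interiors (Theorem 12). This takes most of the paper.
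3. We show that disjointness is needed (Example 1).

The lower bound is related to the quadratic example for convex hulls of spheres [7] and to Aronov's bound for Voronoi diagrams [3]. Its nested scales follow the idea of Klee and Minty [16]. The main new step in the upper bound concerns flat triangular facets of the envelope: if no two facets of a family touch the same two pieces, the family has size $o(n^2)$.

Section 2 fixes notation and Section 3 gives the lower bound. Sections 4–6 prove the upper bound. Section 7 contains examples and Section 8 concludes.

## 2 Preliminaries

A *piece* $(f_i,P_i)$ is a continuous function $f_i$ on a compact full-dimensional simplex $P_i\subset\mathbb R^d$, extended by $+\infty$. We study $f=\min_{i\le n}f_i$. Except in Example 1, the $P_i$ have pairwise disjoint interiors. PLQ functions on simplices are the case in which the $f_i$ are quadratic and agree on common boundaries.

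The *conjugate* is $f^*(s)=\sup_x(s^Tx-f(x))=\max_i f_i^*(s)$, and the *convex envelope* is $\operatorname{conv}f=f^{**}$. The *contact set* $C(s)$ is the set of minimizers of $f(x)-s^Tx$.

A set has *complexity* at most $c$ if it is a Boolean combination of sign conditions on at most $c$ polynomials of degree at most $c$. The complexity of a function is that of its graph. All pieces are assumed to have bounded complexity, and constants depend only on this bound and on $d$. We use three standard facts [5, 22].

- Sets defined from sets of bounded complexity by first-order formulas of bounded length have bounded complexity.
- A set of bounded complexity has boundedly many connected components, each of bounded complexity.
- Given $N\ge 1$ disjoint arcs and points of bounded complexity in the plane, vertical decomposition partitions their complement into $O(N)$ connected sets of bounded complexity.

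A *subdivision of size $N$* of $\operatorname{conv}f$ consists of $N$ disjoint open subsets of its domain, called *cells*, whose union is dense in the domain. Each cell, and the restriction of $\operatorname{conv}f$ to it, must have bounded complexity. An *affine piece* is an affine function that equals $\operatorname{conv}f$ on a nonempty open set.

**Lemma 1 (Affine pieces).** If $C(s)$ contains $d+1$ affinely independent points, then $\operatorname{conv}f$ has an affine piece with gradient $s$. If $\operatorname{conv}f$ has a subdivision of size $N$, it has $O(N)$ affine pieces.

*Proof.* The minorant $s^Tx-f^*(s)$ equals $f$ on $C(s)$, so it equals $\operatorname{conv}f$ on $\operatorname{conv}C(s)$. On each cell, $Q(x,\operatorname{conv}f(x))=0$ for a nonzero polynomial $Q(x,z)$ of bounded degree. An affine function $h$ that equals $\operatorname{conv} f$ on an open subset of the cell gives a factor $z-h(x)$ of $Q$. ∎

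For $d=2$ we call $f$ *regular* if the following conditions hold.

- **(R1)** The triangles are pairwise disjoint.
- **(R2)** Each $f_i$ is strictly convex, is differentiable in the interior of $P_i$, and has no subgradient at boundary points.
- **(R3)** No four of the $f_i^*$ agree at a point. Where three agree, their gradients are three noncollinear points.

By (R2), each $f_i^*$ is continuously differentiable with gradient in the interior of $P_i$. The set $C(s)$ consists of the points $\nabla f_i^*(s)$ for the *active* indices, those with $f_i^*(s)=f^*(s)$. Appendix A reduces the upper bound to regular functions.

A Davenport–Schinzel sequence of order $\sigma$ has no equal adjacent terms and no alternating subsequence $abab\dots$ of length $\sigma+2$. Let $\lambda_\sigma(n)$ be its maximum length on $n$ symbols. Let $\psi_\sigma(m,n)$ be the maximum length when the sequence splits into at most $m$ blocks, each consisting of distinct symbols. For fixed $\sigma\ge3$, by [18, Lemmas 2.2 and 2.3],

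$$\lambda_\sigma(n)=O(n\log^*n),\qquad \psi_\sigma(m,n)=O\big(m(\log^*m)^{\sigma-2}+n\big).\tag{1}$$

## 3 Lower bound on the number of pieces

**Theorem 2 (Lower bound).** Fix $d\ge2$. For every $m\geq 1$ there is a continuous PLQ function on $[0,2]^d$, with $O(m)$ simplicial pieces, whose convex envelope has at least $m^d$ affine pieces. All pieces have the same Hessian, which can be taken to be the identity or $\operatorname{diag}(1,\dots,1,-1)$.

*Proof.* Put $h_1=1/m$, $v_1=0$, and

$$h_{k+1}=\frac{h_k^2}{32m},\qquad v_{k+1}=v_k+\frac12+\frac{3h_k^2}{32},\qquad \Lambda_k=\{1+jh_k:0\le j\le m\}.$$

On $[0,2]^d$ define

$$g_k(x)=v_k+2d\Big(\operatorname{dist}(x_k,\Lambda_k)+\sum_{i>k}x_i\Big),\qquad g=\min(d,g_1,\dots,g_d),\qquad f=\tfrac12\|x\|^2+g.$$

*Pieces of $f$.* The boxes $Q_0=[0,\frac12]^d$ and $Q_k=\{x_k\ge\frac12,\ x_i\le\frac12\text{ for }i>k\}$ tile the cube. On $Q_k$ we have $g_l\ge d$ for all $l\ne k$. Thus $g=d$ on $Q_0$, and $g=\min(d,g_k)$ on $Q_k$ for $k\geq1$. Cut $Q_k$ at the $O(m)$ breakpoints of $\operatorname{dist}(x_k,\Lambda_k)$, and cut each slab along $g_k=d$. Each resulting polytope splits into $O(1)$ simplices on which $g$ is affine.

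*Contact points.* For $s\in[1,2]^d$, the set $C(s)$ consists of the minimizers of $g(x)+\frac12\|x-s\|^2$. The partial derivatives of the second term have absolute value at most $2$. Therefore the minimum of $g_k(x)+\frac12\|x-s\|^2$ is

$$e_k(s)=v_k+\tfrac12\operatorname{dist}(s_k,\Lambda_k)^2+\tfrac12\sum_{i>k}s_i^2 .$$

It is attained at $w^k=(s_1,\dots,s_{k-1},z_k,0,\dots,0)$, where $z_k$ is any point of $\Lambda_k$ nearest to $s_k$. The equation $e_k=e_{k+1}$ reads

$$\tfrac12\operatorname{dist}(s_k,\Lambda_k)^2=\tfrac12+\tfrac{3}{32}h_k^2+\min_{z\in\Lambda_{k+1}}\big(\tfrac12z^2-zs_{k+1}\big).\tag{2}$$

The right side equals $3h_k^2/32$ at $s_{k+1}=1$ and has slopes in $[-2,-1]$. For $s_{k+1}\in[1,1+mh_{k+1}]$ it therefore lies in $[h_k^2/32,\,3h_k^2/32]$. In each of the $m$ intervals between consecutive points of $\Lambda_k$, the left side takes every value from $0$ to $h_k^2/8$.

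Choose $s_d$ to be any of the $m$ midpoints of consecutive points of $\Lambda_d$. Solve (2) successively for $s_{d-1},\dots,s_1$, with at least $m$ choices each time. We obtain $m^d$ vectors $s$ with

$$e_1(s)=\dots=e_d(s)=v_d+h_d^2/8<d .$$

For each of them, $C(s)$ contains $w^1,\dots,w^d$ and a further point $w^{d+1}$, given by the second choice of $z_d$. The first nonzero coordinate of $w^{k+1}-w^k$ is the $k$th, so these points are affinely independent. Lemma 1 gives $m^d$ affine pieces.

*Indefinite Hessian.* Let $\ell$ be the piecewise linear interpolant of $t^2$ at $\{0,2\}\cup\Lambda_d$, and add $\ell(x_d)-x_d^2$ to $f$. This term is nonnegative, vanishes at every $w^k$, and needs no new pieces. So the $w^k$ remain contact points. ∎

*Remark.* For $d=2$ the subdivision has $O(m)$ vertices, so it can be refined to an edge-to-edge triangulation with $O(m)$ triangles. After a rotation, every piece of the indefinite example is $x_1x_2$ plus an affine function. This is the main case treated in [15]. A rational formula agrees with at most one affine function on open sets, so any output in the form proposed there has $\Omega(n^2)$ pieces.

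## 4 Structure of the facets of the biconjugate

In Sections 4 and 5, $f$ is bivariate and regular. We call the triangles $P_i$ *sites* and denote them by $a,b,x,y,z$.

A *facet* is a triangle $\operatorname{conv}C(s)$ with $|C(s)|=3$. Its vertices are interior points of three distinct sites. A *chord* is a side of a facet, and its *ends* are the two sites containing its endpoints.

**Lemma 3 (Facets).** The sets $\operatorname{conv}C(s)$, $s\in\mathbb R^2$, are pairwise disjoint. Any three sites have $O(1)$ facets in common.

*Proof.* Let $h,h'$ be the largest affine minorants of $f$ with gradients $s,s'$. Suppose a point lies in both sets. Then $h=h'=\operatorname{conv}f$ at that point. It is a convex combination of points of $C(s)$, at which $h=f\ge h'$. So $h'(p)=f(p)$ for some $p\in C(s)$, and $s=\nabla f(p)=s'$.

By (R3) and the inverse function theorem, the solutions of $f_i^*=f_j^*=f_k^*$ are isolated. They form a set of bounded complexity, so there are $O(1)$ of them. ∎

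For distinct sites $x,a,b$, let $D(x;a,b)$ be the set of points of $x$ at which $f$ equals the convex envelope of these three pieces. It has bounded complexity and contains every facet vertex in $x$.

The directed lines that miss $D(x;a,b)$ form $O(1)$ connected components, which we call *classes*. By continuity, **each facet vertex in $x$ lies on the same side of all lines in one class.**

**Lemma 4 (Crossed sites).** Let $e$ be a chord from $a$ to $b$, and let $x,y\notin\{a,b\}$ be distinct sites.

1. If $e$ meets $x$, its line misses $D(x;a,b)$.
2. If $e$ meets $x$ and then $y$, its line misses $D(x;a,y)$ or misses $D(y;x,b)$.

*Proof.* Let $h$ be the affine minorant belonging to the facet of $e$, and let $\varphi=f-h$. On the line of $e$, the function $\varphi$ vanishes at the endpoints of $e$ and is positive elsewhere. By convexity, a site other than $a,b$ that meets $e$ meets its line only inside $e$.

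A point $r\in e\cap D(x;a,b)$ would satisfy $\varphi(r)\le0$, which proves (1).

For (2), suppose $r\in e\cap D(x;a,y)$ and $r'\in e\cap D(y;x,b)$. The point $r$ lies strictly between the endpoint in $a$ and $r'$. So $\varphi(r)\le\theta\varphi(r')$ for some $\theta\in(0,1)$, and $\varphi(r)<\varphi(r')$. By symmetry $\varphi(r')<\varphi(r)$, a contradiction. ∎

Let $L$ be a line with one side designated as upper. A *sheaf* over $L$ is a set of chords of distinct facets, each with one endpoint strictly on either side of $L$.

A chord $e$ of a sheaf has a *foot* $u(e)\in L$, an upper endpoint $p(e)$, and an *upper half* $[u(e),p(e)]$. We order the chords by their feet. A chord *covers* a site if its upper half meets the site and the site is not one of its ends. The *marks* of a site are the at most three points where its edge lines, other than $L$, cross $L$.

**Lemma 5 (Sides).** In a sheaf, suppose $e$ covers $x$ and $e'$ has upper end $x$. If $[u(e),u(e')]$ contains no mark of $x$, then $p(e')$ and $u(e')$ lie strictly on the same side of the line of $e$.

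*Proof.* Otherwise the upper half of $e'$ meets that line at a point $r$. The chords are disjoint, so $r$ lies beyond $p(e)$.

Choose an affine function $\phi$ that vanishes on an edge line of $x$, is nonpositive on $x$, and is positive at $p(e)$. Since the upper half of $e$ meets $x$, we have $\phi(u(e))\le0<\phi(r)$. Since $\phi(p(e'))<0$, it follows that $\phi(u(e'))>0$. This gives a mark between the feet. ∎

**Lemma 6 (Front and back).** Let two sites be upper ends in a sheaf, and let $J\subset L$ be an interval containing none of their marks. The sites can be named $x$ and $a$ so that the following holds. If $e_1<e<e_2$ have feet in $J$, both $e_1$ and $e_2$ have upper end $x$, and the upper half of $e$ meets $a$, then, followed from its foot, this upper half meets $x$ before $a$.

*Proof.* Two disjoint triangles are weakly separated by an edge line $\ell$ of one of them. Both sites have points above $L$, so $\ell\ne L$. Hence $J$ lies strictly on one side of $\ell$. Let $x$ be the site on that side.

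The quadrilateral $u(e_1)\,p(e_1)\,p(e_2)\,u(e_2)$ is simple. It lies strictly on that side of $\ell$, so the region it bounds misses $a$. The upper half of $e$ enters this region at its foot and must leave before reaching $a$. It cannot meet $e_1$ or $e_2$, so it meets $[p(e_1),p(e_2)]\subset x$. ∎

We fix one such naming for each pair and each $J$, and say that $x$ is *in front of* $a$ on $J$.

**Corollary 7 (Alternation).** In a sheaf whose chords have a common lower end, the sequence of upper ends has no alternation longer than a constant.

*Proof.* Let $b$ be the lower end, and fix two upper ends. Their marks cut $L$ into at most seven open intervals, and at most six chords have a foot at a mark.

Consider one interval, on which $x$ is in front of $a$. A chord to $a$ between two chords to $x$ covers $x$, so its line misses $D(x;a,b)$ by Lemma 4. Direct these lines upward. If a chord $e'$ to $x$ lies between two such chords, Lemma 5 puts $p(e')$ to the right of one line and to the left of the other. The two lines are then in different classes, and there are $O(1)$ classes. ∎

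A *matching* is a set of chords no two of which share an end.

**Proposition 8 (Two covered sites).** Let $x\ne y$ be sites. Let $M_1,\dots,M_k$ be matchings in a sheaf, each entirely preceding the next, all of whose chords cover both $x$ and $y$. Suppose that between any two consecutive matchings there is a chord with upper end $x$ and a chord with upper end $y$. Then $\sum_i|M_i|=O(n)$.

*Proof.* Discard the at most six chords whose feet are marks of $x$ or $y$. By Lemma 4, each remaining chord has an end $z$ such that its line misses $D(x;z,y)$ or $D(y;z,x)$. Label the chord by

- this end $z$ and the set missed;
- the class of its upward directed line;
- the interval containing its foot, among the at most seven cut out by the marks.

There are $O(n)$ labels. Suppose two chords have the same label, say with the set $D(x;z,y)$. They share the end $z$, so they lie in different matchings. Hence a chord $e'$ with upper end $x$ lies between them. By Lemma 5, $p(e')$ is on different sides of their lines. This is impossible within one class. ∎

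## 5 Linear families of facets

A family of facets is *linear* if any two of them share at most one site. We first arrange such a family into sheaves.

**Lemma 9 (Common order).** Let $n$ be large, and let a linear family have $\rho n^2$ facets, where $\rho\ge1/\log n$. There are an ordered subfamily of $\Omega(\rho^4n^2)$ facets, a coloring of the sites with three colors, and two directed lines $L,L'$, with the following properties.

1. Each facet of the subfamily has one site of each color.
2. For any two colors, the chords joining them form a sheaf over $L$ or $L'$, with all endpoints of one color on the same side.
3. The order of each sheaf is the order of the facets.

*Proof.* We claim that among $m\ge6n$ disjoint chords with distinct pairs of ends, at least $m^2/(36n^2)$ cross a common line. We use the standard sampling argument for crossing numbers (compare [8]).

Let $X$ count the pairs of a chord and a site that it meets other than its ends. Keep each site independently with probability $q=6n/m$. The chords whose ends are kept, and which meet no other kept site, form a simple planar graph on the kept sites. Taking expectations gives $q^2m-q^3X\le3qn$, so $X\ge m^2/(12n)$.

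Some site therefore meets at least $m^2/(12n^2)$ chords of which it is not an end. Enlarge it slightly to a generic triangle containing no endpoint of these chords. One of the three edge lines crosses a third of them, which proves the claim. This line can be chosen to avoid all facet vertices and any given direction.

A random coloring gives property 1 for an expected fraction $2/9$ of the facets. Apply the claim to the chords joining two of the colors, obtaining $L$. Keep a constant fraction of the crossed facets, so that each color stays on one side of $L$. Then $L$ crosses two of the three types of chord. Repeat with the third type, obtaining $L'$ not parallel to $L$. There remain $\Omega(\rho^4n^2)$ facets, and one type of chord crosses both lines.

Discard the facet containing $L\cap L'$, if there is one. For a quarter of the others, the part of this chord between the two lines lies in the same wedge. Disjoint segments joining the two rays of a wedge meet both rays in the same order. Finally, the facets meet each line in disjoint segments, so the order along a line does not depend on the type of chord. ∎

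The next proof applies Proposition 8 at many scales. A dense linear family uses a fixed share of the bound at each scale, and these shares add up.

**Theorem 10 (Linear families).** A linear family of facets of a regular function has size $O\big(n^2/(\log\log n)^{1/8}\big)$.

*Proof.* Let the family have $\rho n^2$ facets. We may assume that $n$ is large and $\rho\ge1/\log n$. Take the subfamily of Lemma 9, and reduce its size to the largest possible power of four, $N=\delta n^2$. It suffices to prove $\delta^2=O(1/\log\log n)$, so assume $\delta\ge1/\log\log n$.

*Step 1: Windows.* Let $B$ be the largest power of two not exceeding $(\log n)^{1/4}$. Let $K$ be the power of two in $[C_0/\delta,2C_0/\delta)$, where the constant $C_0\geq 1$ is chosen in Step 5. Both $K$ and $1/\delta$ are $O(\log B)$.

A *scale* is a power of two $t$ with

$$nB^{-7/4}\le t\le nB^{-5/4}.$$

The number of scales is $H=\Theta(\log\log n)$. We write $T=Kt$.

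A *window* is a dyadic interval of the ordered family. We use the following windows, listed in increasing order of size.

| Window | Number of facets |
|---|---|
| small (at scale $t$) | $t^2$ |
| large (at scale $t$) | $T^2$ |
| second level | $N/B^2$ |
| first level | $N/B$ |

The small windows of the smallest scale are called *finest*. Altogether we use $O(B^{7/2})$ windows.

A site *visits* a window if it belongs to one of its facets. The *base* of a window on $L$ or $L'$ is the smallest interval containing the intersections of its facets with that line. A site is *steady* in a window if neither base contains a mark of the site. Disjoint windows have disjoint bases, so each site is unsteady in at most six windows of a given size.

*Step 2: Discarding facets.* Fix a scale $t$. Call a site *light* in a small window if it belongs to at most $3t$ of its facets. Fewer than $t$ sites are not light. By linearity, fewer than $t^2/2$ facets of the window contain two of them. So at least $N/2$ facets have two light sites. For each of these facets, select two light sites.

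Suppose a site $z$ visits a large window $U$. Let $V(z,U)$ be the first-level window containing $U$ if $z$ is steady there, and the second-level window containing $U$ otherwise. For fixed $z$, at most $7B$ windows occur as $V(z,U)$.

Call $(z,U)$ *exceptional* if $z$ is unsteady in $V(z,U)$, or if $U$ is the first or last large window in $V(z,U)$ that $z$ visits. Each site is in at most $6N/(B^2T^2)+14B$ exceptional pairs.

Discard a facet if one of its selected sites is exceptional for its large window. By lightness, each exceptional pair accounts for at most $3tK^2$ facets. The number discarded is at most

$$\frac{18nN}{B^2t}+42\,ntK^2B\ \le\ (18N+42K^2n^2)B^{-1/4}=o(N).$$

At least $N/3$ facets remain. Hence at least $N/(6T^2)$ large windows retain at least $T^2/6$ facets each. Call these windows *good*. The windows and visits themselves are always those of the full ordered family.

*Step 3: Many covered sites.* Let $U$ be good. There are three choices for the pair of selected colors, and two choices of $V(z,U)$ for each selected site. So $U$ contains a set $F$ of at least $T^2/72$ retained facets for which all these choices agree.

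Work in the sheaf of the two selected colors, and regard either color as upper. Its sites in $F$ are all steady in one window $V$, and they visit $V$ both before and after $U$. By Lemma 6, of any two of them one is in front of the other on the base of $V$. If $x$ is in front of $a$, every chord of $U$ whose upper half meets $a$ meets $x$ earlier.

This relation has no cycle: along a chord of $F$ ending at a site of the cycle, the first points of intersection would get strictly closer to the foot all the way around the cycle. So the relation is a linear order.

Sort $F$ from back to front by its sites of the first color, and let $F'$ be the first $\lceil|F|/4\rceil$ facets. Define $F''$ in the same way for the second color. At least $|F|/3$ facets lie in neither set, and their selected pairs are distinct. They therefore contain at least $\sqrt{|F|/3}\ge T/15$ distinct sites of one color, say the first.

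All but at most one of these sites are in front of every site of that color in $F'$. We obtain a set $X_U$ of at least $T/16$ sites that visit $U$. With their color regarded as upper, **every chord of $F'$ in this sheaf covers every site of $X_U$.**

Since $|F'|\ge T^2/288$, at least $K^2/576$ small windows in $U$ contain at least $t^2/576$ facets of $F'$ each. Call these windows *rich*. The selected sites are light, so a greedy choice gives in each rich window a matching of size at least $\gamma t$ covering $X_U$, where $\gamma=1/3456$.

*Step 4: Couples.* Carry out Steps 2 and 3 at every scale. Call two sites equivalent if they have the same color, visit the same finest windows, and belong to the same sets $X_U$. There are $2^{O(B^{7/2})}=n^{o(1)}$ equivalence classes. Split each into disjoint pairs, called *couples*, leaving at most one site over. Each $X_U$ then contains at least $T/40$ couples.

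The two sites of a couple $\pi$ visit the same windows of finest or larger size. Say that a matching *covers* $\pi$ if it lies in one of the two sheaves in which the color of $\pi$ is upper, and all its chords cover both sites. Applying Proposition 8 to each of the two sheaves gives a constant $C_1$ such that

$$\sum_i|M_i|\le C_1n\tag{3}$$

whenever the successive matchings $M_i$ cover $\pi$ and are separated by such windows visited by $\pi$.

A *gap* of $\pi$ is a maximal run of finest windows that $\pi$ does not visit. Let $\nu(\pi,G)$ be the largest size of a matching in the gap $G$ that covers $\pi$. By (3),

$$\sum_{\pi}\sum_G\nu(\pi,G)\le C_1n^2.\tag{4}$$

*Step 5: Counting gaps.* Fix a scale $t$. There are at least $N/(240T)$ pairs $(\pi,U)$ with $U$ good and $\pi\subset X_U$. Call such a pair *full* if $\pi$ visits every rich window of $U$.

Suppose $\pi$ is in $k$ full pairs. List their rich windows in order, and apply (3) to the matchings in every second one. This gives $kK^2\gamma t/1152\le C_1n$. Summing over $\pi$, the number of full pairs is at most

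$$\frac{C_2n^2}{KT}\le\frac{C_2}{C_0}\cdot\frac NT,\qquad\text{where } C_2=1152\,C_1/\gamma .$$

Choose $C_0=480C_2$. Then at least $N/(480T)$ pairs are not full.

For each of these pairs, some rich window of $U$ lies in a gap $G$ of $\pi$, and $\nu(\pi,G)\ge\gamma t$. A gap of $\pi$ meets at most two large windows that $\pi$ visits. Hence

$$\#\{(\pi,G):\nu(\pi,G)\ge\gamma t\}\ \ge\ \frac{N}{960Kt}.$$

Multiply by $\gamma t$ and sum over all scales. The scales are powers of two, so each $(\pi,G)$ contributes at most $2\nu(\pi,G)$ on the left. By (4),

$$\frac{\gamma HN}{960K}\le2C_1n^2 .$$

Since $N=\delta n^2$ and $K<2C_0/\delta$, we conclude that $\delta^2=O(1/H)$. ∎

## 6 Domain of the biconjugate

The saving in Theorem 10 is small, but it exceeds every power of $\log^*n$. In view of (1), this is enough.

**Proposition 11 (Number of facets).** A regular function with $n$ pieces has $O(n^2)$ facets.

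*Proof.* Let $\mu=(\log\log n)^{1/8}$. Call a pair of sites *frequent* if it belongs to more than $\mu$ facets.

*Case 1: Facets with no frequent pair.* A greedy choice gives a linear family containing at least a fraction $1/(3\mu)$ of these facets. By Theorem 10 there are $O(n^2)$ of them.

*Case 2: Facets with a frequent pair.* Fix a site $a$. It suffices to show that $O(n)$ facets contain a frequent pair that includes $a$.

Write each facet at $a$ once as $(a,y,z)$, with $\{a,y\}$ frequent whenever possible. Divide these facets into nine groups, according to the edges through which the chords to $y$ and to $z$ leave $a$. At a corner, choose either edge.

Within a group, the chords to the sites $y$ form a sheaf over an edge line of $a$, and so do the chords to the sites $z$. The segments joining the two exit points of each facet are pairwise disjoint. Hence the two sheaves have the same order, once their lines are suitably directed.

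We obtain a sequence $(y_i,z_i)$ in which each pair occurs $O(1)$ times, by Lemma 3. By Corollary 7, neither coordinate has an alternation of length $\sigma+2$, for a constant $\sigma\ge3$. Each coordinate thus has at most $\lambda_\sigma(n)$ constant runs. It follows that $a$ belongs to $O(n\log^*n)$ facets, and so to $O(n\log^*n/\mu)$ frequent pairs.

Now keep only the terms with $\{a,y_i\}$ frequent. By (1), the first coordinate has

$$m=O\big(n(\log^*n)^2/\mu\big)$$

constant runs. Within a run, each site $z$ occurs $O(1)$ times, and we keep one occurrence. Delete at most one further term per run to remove equal adjacent terms. The second coordinates now form a Davenport–Schinzel sequence of order $\sigma$ with at most $m$ blocks. By (1), the number of terms with $\{a,y_i\}$ frequent is

$$O(\psi_\sigma(m,n)+m)=O\big(n(\log^*n)^{\sigma}/\mu+n\big)=O(n).\qquad∎$$

**Theorem 12 (Size of the biconjugate).** Let $f$ be given by $n$ continuous semialgebraic pieces of bounded complexity on triangles with disjoint interiors. Then $\operatorname{conv}f$ has a subdivision of size $O(n^2)$, on each cell of which it equals the convex envelope of at most three pieces. Size $\Omega(n^2)$ is necessary for some continuous PLQ functions on a square.

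*Proof.* The lower bound follows from Theorem 2 and Lemma 1. For the upper bound, Appendix A allows us to assume that $f$ is regular.

The gradient of $f_i^*-f_j^*$ lies in $P_i-P_j$, a compact convex set that misses the origin. Its component in some fixed direction is thus bounded below by a positive constant. So $\{f_i^*=f_j^*\}$ is the graph of a continuous function over a line.

Cut this curve at the slopes of the facets containing both sites. On each resulting open arc, either $i,j$ are exactly the active indices throughout, or neither is ever active. By Proposition 11 there are $O(n^2)$ arcs in total.

The active arcs and the slopes of facets are pairwise disjoint, and exactly one index is active at every other point. Vertical decomposition therefore partitions the plane into $O(n^2)$ sets $S$ of bounded complexity, on each of which the active indices are constant.

The sets $\bigcup_{s\in S}\operatorname{conv}C(s)$ have bounded complexity, and they are disjoint by Lemma 3. They cover the interior of the domain of $\operatorname{conv}f$, because $\operatorname{conv}C(s)=\partial f^*(s)$. On each of them, $\operatorname{conv}f$ is the envelope of the active pieces. Their interiors form the required subdivision. ∎

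## 7 Examples

**Example 1 (Overlapping pieces).** *The minimum of $n$ quadratic pieces on overlapping triangles can have a convex envelope with $\Omega(n^2\alpha(n))$ affine pieces.*

We adapt the product construction for envelopes of triangles [19, 22]. By Wiernik and Sharir [23], there are $m$ segments in general position whose lower envelope has $\Omega(m\alpha(m))$ crossing points. Write them as graphs of affine functions $\ell_i$, with slopes $\ell_i'$, on intervals $I_i\subset[0,1]$. For $1\le i,j\le m$ take the pieces

$$\tfrac12\|x\|^2+\varepsilon\ell_i(x_1)\ \text{ on } I_i\times[0,m+1],\qquad \tfrac12\|x\|^2+x_2-j-\tfrac1{32}\ \text{ on }[0,1]\times[j,j+1].$$

These use $4m$ triangles. We minimize $f(x)-s^Tx+\frac12\|s\|^2$ for $s_1$ near the abscissa of a crossing and $s_2\in[0,m+1]$.

For small $\varepsilon$, a segment defined near that abscissa contributes $\varepsilon\ell_i(s_1)-\frac12(\varepsilon\ell_i')^2$, attained at $(s_1-\varepsilon\ell_i',s_2)$. The other segments contribute values bounded below by a positive constant. So for some $s_1$ the two crossing segments tie for the smallest of these values, $\eta=O(\varepsilon)$.

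For any $j$, put $s_2=j-\sqrt{2\eta+1/16}$. The $j$th piece of the second kind also contributes $\eta$, at the point $(s_1,j)$. The other pieces of that kind contribute at least $\frac14-O(\varepsilon)$. Thus $C(s)$ contains three noncollinear points. Each crossing and each $j$ give a different $s$, and Lemma 1 applies.

**Example 2 (Points moving on parallel lines).** Let $n$ points $(y_i,h_i(\tau))$ have distinct fixed abscissae $y_i$, and heights that are polynomials of bounded degree in the time $\tau$. A *simple event* is a time together with a lower supporting line through exactly three points, such that their collinearity determinant has a simple root at that time. *There are $O(n^2)$ simple events.*

Choose a compact interval $S$ with all event times in its interior. Choose $A$ so that every $g_i(\tau)=A\tau^2-h_i(\tau)$ is strictly convex on $S$, and set $g_i=+\infty$ outside $S$. For large $A'$ and small $\eta>0$, take the pieces

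$$g_i^*(x_1)+A'(x_2-y_i)\quad\text{on the disjoint rectangles }[-A',A']\times[y_i,y_i+\eta].$$

Their conjugates are $g_i(s_1)+y_is_2$ for $s_1\in S$ and $s_2<A'$. An event with time $s_1$ and slope $s_2$ gives three contact points $(g_i'(s_1),y_i)$. They are noncollinear because the root is simple. Lemma 1 and Theorem 12 give the bound.

## 8 Conclusion

The convex envelope of a bivariate PLQ function on $n$ triangles with disjoint interiors has worst-case size $\Theta(n^2)$. Any algorithm that lists its pieces needs quadratic time in the worst case, and counting cells cannot give a larger lower bound. In $d$ variables, the extension proposed in [15], such an algorithm needs time $\Omega(n^d)$.

Our upper bound concerns size, and we do not give an algorithm running in time $O(n^2)$. We also leave open whether $O(n^d)$ cells suffice for $d\ge3$, since the ordering of chords used here is planar.

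## Appendix A. Reduction to regular functions

We assume the upper bound of Theorem 12 for regular functions and deduce it in general.

### A.1 Approximation

Let $g_i=\operatorname{conv}f_i$. By Carathéodory's theorem it has bounded complexity. It is a closed convex function on a triangle, so it is continuous there [20, Theorem 10.2].

Let $P_i^\varepsilon$ be $P_i$ shrunk about its centroid by the factor $1-\varepsilon$, and let $\beta_1,\beta_2,\beta_3$ be the barycentric coordinates of $P_i^\varepsilon$. On $P_i^\varepsilon$ define

$$f_i^\varepsilon(x)=\min_{w}\Big(g_i(w)+\frac{\|x-w\|^2}{2\varepsilon}\Big)+\varepsilon\Big(\|x\|^2-(\beta_1\beta_2\beta_3)^{1/3}\Big)+\eta_i,\qquad|\eta_i|<\varepsilon .$$

The complexity of these pieces is bounded independently of $\varepsilon$, and (R1) holds.

The first term is a Moreau envelope, so it is convex and differentiable. The second is strictly convex, and at each boundary point its derivative toward the centroid is $-\infty$. This gives (R2).

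By Sard's theorem, the critical values of each $C^1$ map

$$s\mapsto\big((f_i^\varepsilon)^*-(f_j^\varepsilon)^*,\ (f_i^\varepsilon)^*-(f_k^\varepsilon)^*\big)(s)$$

form a null set. The analogous map to $\mathbb R^3$ for four pieces has a null image. The constants $\eta_i$ translate these maps, so (R3) holds for almost every choice of them.

By Dini's theorem, the Moreau envelopes converge to $g_i$ uniformly on $P_i$ as $\varepsilon\to0$. Hence $(f_i^\varepsilon)^*\to f_i^*$ pointwise. We now use three facts [9, Theorems 7.17 and 11.34].

- Finite convex functions that converge pointwise to a finite limit epi-converge.
- Conjugation preserves epi-convergence of proper closed convex functions.
- Epi-convergent convex functions with a proper limit converge pointwise on the interior of the domain of the limit.

It follows that, for every nonempty index set $I$,

$$\operatorname{conv}\min_{i\in I}f_i^\varepsilon\ \to\ \operatorname{conv}\min_{i\in I}f_i\quad\text{on the interior of }\operatorname{conv}\bigcup_{i\in I}P_i.\tag{5}$$

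### A.2 Passing to the limit

For each $\varepsilon$, take a subdivision for $\min_i f_i^\varepsilon$ with $O(n^2)$ cells $R_k^\varepsilon$ and associated index sets $I_k$, $|I_k|\le3$. Normalize the nonzero polynomials defining the cells to have coefficient vectors of norm one. Pass to a sequence $\varepsilon\to0$ along which the number of cells, the Boolean formulas and the sets $I_k$ are constant, and all the polynomials converge. Their limits are nonzero.

Let $R_k$ be the open set on which none of the limit polynomials of the $k$th formula vanishes and their signs satisfy that formula. Every point of $R_k$ lies in $R_k^\varepsilon$ for all small $\varepsilon$ in the sequence. So the $R_k$ are disjoint, and $R_k\subset\operatorname{conv}\bigcup_{i\in I_k}P_i$. By (5), $\operatorname{conv}f$ equals $\operatorname{conv}\min_{i\in I_k}f_i$ on $R_k$.

Finally, take an interior point of the domain of $\operatorname{conv} f$ at which no limit polynomial vanishes. Such points are dense. For small $\varepsilon$, a fixed small ball around the point lies in the approximating domain, and every polynomial has its limiting sign throughout the ball. The ball meets some $R_k^\varepsilon$, so the point lies in $R_k$. Thus the $R_k$ form a subdivision of size $O(n^2)$. ∎
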